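# One Ratio Suffices: A Short Proof of Differential Privacy for Symbolic Systems and Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trajectories of symbolic systems are words over a finite alphabet, and they can reveal sensitive behavior. Chen, Leahy, Jones, and Hale gave four mechanisms that privatize such words, offline and online, with and without Markov chain constraints. We prove their four privacy theorems, with the same mechanisms and constants, from a single ratio. The offline mechanisms apply the exponential mechanism once to a whole word, and the online mechanisms apply it to one symbol at a time. Its likelihood ratio is a product of two factors, and for a single symbol at most one of them exceeds 1. The argument uses only the triangle inequality and a telescoping product, and it invokes no external privacy theorem.

## 1 Introduction

Control systems often depend on data that their users would prefer not to disclose. Differential privacy [1] limits what can be inferred from a release of such data, and for numerical trajectories it is usually obtained by adding noise [2]. Other trajectories are sequences of symbols, such as the streets on which a vehicle travels. These must be randomized in a different way, ideally so that the result is still a trajectory that the system can produce.

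Building on [3], Chen, Leahy, Jones, and Hale [4] gave an offline and an online mechanism for arbitrary words, and a version of each for Markov chains. Their main result is that all four are differentially private [4, Theorems 1, 3, 5, 7], and they prove it in four appendices. The offline proofs rest on a sensitivity lemma and on the privacy theorem for the exponential mechanism [5]. The online proofs compute with the probability of a correct transition. For Markov chains, this computation needs two auxiliary inequalities to order three kinds of transition probabilities.

This paper replaces those arguments with one. The first step is to write the online policy, which is defined by cases, as the same formula that describes the offline output. The second is Lemma 1, which obtains both privacy constants from the likelihood ratio of that formula. No ordering of transition probabilities or algebra with them is then needed. The complete proof is Appendices A–C. It also verifies that the offline automaton samples uniformly at a given distance, which [4] states without a derivation.

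The online theorem has since been quoted as a lemma in multiagent planning [6]. The recent papers [7, 8] analyze different mechanisms, based on permute-and-flip. The shortest proof of all four theorems that we can assemble from earlier work uses two separate privacy arguments. Offline, it uses the theorem of McSherry and Talwar [5], which would give only $2\epsilon$ if applied online. Online, it uses the analysis by Ghazi et al. [9, Lemma 1 and Section 4] of randomized response [10] restricted to a subset, which is exactly one step of the online mechanism. Our proof differs by dispensing with the second argument: the online bound is read off the ratio already written down for the offline bound.

The individual ingredients are not new. The first half of Lemma 1 is the calculation of [5], the inequality in its second half is equivalent to [9, Lemma 1], and multiplying one-step bounds along a trajectory is done in both [4] and [9]. Saving a factor of two because one term of the ratio is at most 1 is familiar for monotone utilities (see, e.g., [11]) and for constant normalizers [12], although the online Markov chain mechanism satisfies neither hypothesis in general. Our contribution is the resulting single proof.

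Section 2 describes symbolic systems, and Section 3 states the problems and the lemma. Section 4 treats the mechanisms, Section 5 shows that the constants are sharp, and Section 6 concludes.

**Notation.** We write $\mathbb N^+$ for the positive integers and $[n]=\{1,\dots,n\}$. The alphabet $\Sigma$ has $m$ symbols, $\Sigma^n$ is the set of words of length $n$, and $x_t$ is the $t$-th symbol of $x$. Symbols are identified with words of length one.

## 2 Preliminaries on Symbolic Systems

We describe a system by a public initial symbol $s_0$ and, for each $s\in\Sigma$, a nonempty set $C(s)\subseteq\Sigma$ of successors. Let $N(s)=|C(s)|$. A word $y\in\Sigma^n$ is *feasible* if $y_t\in C(y_{t-1})$ for all $t\in[n]$, where $y_0=s_0$. The set $F$ of feasible words is nonempty.

This covers both settings of [4]. For a Markov chain, $\Sigma$ is the state space and $C(s)$ is the set of states that follow $s$ with positive probability. For unconstrained words, $C(s)=\Sigma$ for all $s$, and $F=\Sigma^n$.

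The symbol $s_0$ is where the *output* starts. Inputs will range over all of $\Sigma^n$, feasible or not, so the sensitive trajectory may start elsewhere, as [4, Theorem 7] allows. No mechanism reads its initial state.

**Definition 1 (Hamming Distance).** For words of equal length, $d(x,y)$ is the number of indices $t$ with $x_t\ne y_t$.

The function $d$ is a metric, and $d(x,y)=\sum_t d(x_t,y_t)$.

## 3 Privacy Background and Problem Statements

### 3.1 Differential Privacy Definitions

Fix a length $n\in\mathbb N^+$, an adjacency parameter $k\in\mathbb N^+$, and a privacy parameter $\epsilon\ge0$. (For $k=0$, adjacent words are equal and there is nothing to prove.)

**Definition 2 (Word Differential Privacy [4]).** A randomized map $M$ from $\Sigma^n$ to $\Sigma^n$ is *word $\epsilon$-differentially private* if
$$\mathbb P[M(x)\in A]\le e^\epsilon\,\mathbb P[M(x')\in A]$$
whenever $A\subseteq\Sigma^n$ and $d(x,x')\le k$.

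We will establish the metric form [13] of this guarantee,
$$\mathbb P[M(x)=y]\le e^{\epsilon d(x,x')/k}\,\mathbb P[M(x')=y]\qquad\text{for all }x,x',y\in\Sigma^n. \tag{1}$$
Summing (1) over $y\in A$ gives Definition 2.

### 3.2 Problem Statements

**Problem 1.** Prove that the offline mechanisms of [4] have feasible outputs and are word $\epsilon$-differentially private.

**Problem 2.** Prove the same for the online mechanisms of [4], which must release $y_t$ before seeing $x_{t+1}$.

The corresponding statements in the arXiv version of [4] are as follows.

| | Unconstrained words | Markov chains |
|---|---|---|
| Problem 1 | Mechanism 1, Theorem 1 | Mechanism 3, Theorem 5 |
| Problem 2 | Mechanism 2, Theorem 3 | Mechanism 4, Theorem 7 |

### 3.3 The Exponential Mechanism

**Definition 3 (Exponential Mechanism [5]).** Fix $\lambda\ge1$, a length $r\in\mathbb N^+$, and a nonempty set $L\subseteq\Sigma^r$. For $x\in\Sigma^r$ and $y\in L$, let
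$$\pi_L(y\mid x)=\frac{\lambda^{-d(x,y)}}{Z_L(x)},\qquad Z_L(x)=\sum_{z\in L}\lambda^{-d(x,z)}.$$

The input $x$ need not belong to $L$. The next lemma is the only estimate needed for privacy.

**Lemma 1.** *For all $x,x'\in\Sigma^r$ and $y\in L$,*
$$\pi_L(y\mid x)\le\lambda^{2d(x,x')}\,\pi_L(y\mid x').$$
*If $r=1$, then the exponent $2d(x,x')$ can be replaced by $d(x,x')$.*

*Proof:* See Appendix A. ∎

## 4 Differential Privacy over a Finite Alphabet and for Markov Chains

Subsection 4.1 solves Problem 1 and Subsection 4.2 solves Problem 2. Each begins by stating the mechanisms of [4] in the notation of Section 2.

### 4.1 Offline Mechanism

The offline mechanism draws a number of errors and then runs an automaton that makes exactly that many.

Given an input $x$ and a distance $\ell$, the automaton has states $(t,j,s)$, which record the time, the number of errors so far, and the last symbol. It starts at $q_0=(0,0,s_0)$. For $t<n$, each $\sigma\in C(s)$ leads from $(t,j,s)$ to
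$$\big(t+1,\ j+d(x_{t+1},\sigma),\ \sigma\big).$$
The accepting states are those of the form $(n,\ell,s)$. Thus the automaton accepts exactly the feasible words at distance $\ell$ from $x$. Let $m_\ell$ be the number of these words.

Let $V(q)$ be the number of words that lead from $q$ to an accepting state. At time $n$, $V$ is 1 on accepting states and 0 elsewhere. At earlier times, $V(q)$ is the sum of $V$ over the transitions out of $q$. This is the backward recursion of [4, Algorithms 1 and 3]. Transitions with different symbols are counted separately, as they must be for the policy below to sum to 1.

**Mechanism A (Offline Mechanism [4]).** Draw $\ell\in\{0,\dots,n\}$ with probability
$$\frac{m_\ell\, e^{-\epsilon\ell/(2k)}}{\sum_{i=0}^n m_i\, e^{-\epsilon i/(2k)}}.$$
Starting from $q_0$, make $n$ transitions, choosing each available transition $q\to q'$ with probability $V(q')/V(q)$. Output the symbols on those transitions.

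For a Markov chain this is Mechanism 3 of [4]. For unconstrained words, the coordinate $s$ is irrelevant and $m_\ell=\binom n\ell(m-1)^\ell$, which gives Mechanism 1 of [4].

**Theorem 1 (Solution to Problem 1).** *Mechanism A outputs only feasible words and satisfies (1). In particular, it is word $\epsilon$-differentially private.*

*Proof:* See Appendix B. ∎

### 4.2 Online Mechanism

The online mechanism favors the true symbol whenever that symbol can follow the previous output.

**Mechanism B (Online Mechanism [4]).** Set $y_0=s_0$. At each time $t\in[n]$, let $s=y_{t-1}$ and draw $y_t\in C(s)$ as follows. If $x_t\in C(s)$, give $x_t$ the probability
$$\tau(s)=\frac1{(N(s)-1)e^{-\epsilon/k}+1},$$
and divide the remainder equally among the other members of $C(s)$. If $x_t\notin C(s)$, draw uniformly from $C(s)$.

For a Markov chain this is Mechanism 4 of [4], and for unconstrained words it is Mechanism 2.

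**Theorem 2 (Solution to Problem 2).** *Mechanism B outputs only feasible words and satisfies (1). In particular, it is word $\epsilon$-differentially private.*

*Proof:* See Appendix C. ∎

The same description of the mechanisms gives their accuracy for unconstrained words. The underlying factorization of the exponential mechanism is known [12, 14].

**Corollary 1.** *Suppose $C(s)=\Sigma$ for all $s$. Then Mechanism A with parameter $\epsilon$ has the same output distribution as Mechanism B with parameter $\epsilon/2$. For either mechanism, the distance from input to output is binomial with $n$ trials and success probability*
$$p=\frac{m-1}{\lambda+m-1},$$
*where $\lambda=e^{\epsilon/(2k)}$ for Mechanism A and $\lambda=e^{\epsilon/k}$ for Mechanism B.*

*Proof:* See Appendix D. ∎

The mean $np$ and variance $np(1-p)$ are the expressions in [4, Theorems 2 and 4], and the concentration bounds there are standard binomial tail bounds.

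**Remark 1.** We do not reprove the remaining accuracy result, [4, Theorem 6]. Its lower bound on the mean error fails as stated in the arXiv version. Take $s_0=a$, $C(a)=\{a,b\}$, $C(b)=C(c)=\{b,c\}$, and $x=aa$. The feasible words $aa,ab,bb,bc$ are at distances $0,1,2,2$ from $x$. With $B=e^{-\epsilon/(2k)}$ and $Z=1+B+2B^2$, the mean error is $(B+4B^2)/Z$. The stated lower bound is $(2B+2B^2)/Z$, which is larger when $B<1/2$. This has no effect on the privacy theorems.

## 5 Example

This section shows that both exponents in Lemma 1 are sharp, even for feasible inputs. Let $n=2$, $k=1$, and $\Sigma=\{s_0,a,b,c,u_1,\dots,u_J\}$. Set
$$C(s_0)=\{a,b\},\qquad C(a)=\{c\},\qquad C(b)=\{c,u_1,\dots,u_J\},$$
and make the other states absorbing. We compare the probabilities of the output $ac$ under the adjacent inputs $ac$ and $bc$.

For Mechanism B, their ratio is $\tau(s_0)/(1-\tau(s_0))=e^\epsilon$. For Mechanism A, Equation (3) below with $\lambda=e^{\epsilon/2}$ gives the ratio
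$$\lambda\cdot\frac{1+\lambda^{-1}+J\lambda^{-1}}{1+\lambda^{-1}+J\lambda^{-2}},$$
which tends to $\lambda^2=e^\epsilon$ as $J\to\infty$. Hence neither theorem holds for all Markov chains with a smaller privacy parameter.

## 6 Conclusion

The four privacy theorems of [4] follow from the likelihood ratio of one distribution. For whole words, both factors of that ratio can be large together. For single symbols they cannot, which explains why the offline mechanisms use $\epsilon/(2k)$ while the online mechanisms use $\epsilon/k$.

## Appendix A: Proof of Lemma 1

Write
$$\frac{\pi_L(y\mid x)}{\pi_L(y\mid x')}=\frac{\lambda^{-d(x,y)}}{\lambda^{-d(x',y)}}\cdot\frac{Z_L(x')}{Z_L(x)}. \tag{2}$$
By the triangle inequality, exchanging $x$ and $x'$ changes every weight $\lambda^{-d(x,z)}$, and hence their sum, by a factor of at most $\lambda^{d(x,x')}$. So each factor in (2) is at most $\lambda^{d(x,x')}$, which proves the first claim.

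If $r=1$, then every weight is $1$ or $\lambda^{-1}$, and one of the two factors is at most 1:

- If $y\ne x$, the first factor is at most 1, because its numerator is the smaller weight $\lambda^{-1}$.
- If $y=x$, the second factor is at most 1, because $Z_L(x)$ has a term with $z=x$ while $Z_L(x')$ has at most one term with $z=x'$.

This proves the second claim. ∎

## Appendix B: Proof of Theorem 1

Let $\lambda=e^{\epsilon/(2k)}$, so that $\sum_i m_i\lambda^{-i}=Z_F(x)$. The mechanism visits only states with $V>0$, so its output is an accepted word and lies in $F$.

A word $y\in F$ is output exactly when the distance $\ell=d(x,y)$ is drawn and the automaton follows the run $q_0,\dots,q_n$ of $y$. Since $V(q_0)=m_\ell$ and $V(q_n)=1$,
$$\mathbb P[M(x)=y]=\frac{m_\ell\lambda^{-\ell}}{Z_F(x)}\prod_{t=1}^n\frac{V(q_t)}{V(q_{t-1})}=\frac{\lambda^{-\ell}}{Z_F(x)}=\pi_F(y\mid x). \tag{3}$$
As $\lambda^2=e^{\epsilon/k}$, the first claim of Lemma 1 gives (1) for $y\in F$. For $y\notin F$, both sides of (1) are zero. ∎

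## Appendix C: Proof of Theorem 2

Let $\lambda=e^{\epsilon/k}$. The distribution $\pi_{C(s)}(\cdot\mid x_t)$ gives equal probability to all members of $C(s)$ other than $x_t$. If $x_t\in C(s)$, it gives $x_t$ the probability $1/\big(1+(N(s)-1)\lambda^{-1}\big)=\tau(s)$. It is therefore the distribution that Mechanism B uses at time $t$. Thus the output lies in $F$, and for $y\in F$,
$$\mathbb P[M(x)=y]=\prod_{t=1}^n\pi_{C(y_{t-1})}(y_t\mid x_t). \tag{4}$$
The sets $C(y_{t-1})$ depend only on $y$. Applying the second claim of Lemma 1 to each factor and using $\sum_t d(x_t,x'_t)=d(x,x')$ gives (1) for $y\in F$. For $y\notin F$, both sides of (1) are zero. ∎

## Appendix D: Proof of Corollary 1

We have $\lambda^{-d(x,y)}=\prod_t\lambda^{-d(x_t,y_t)}$, and summing over $y\in\Sigma^n$ gives $Z_{\Sigma^n}(x)=\prod_t Z_\Sigma(x_t)$. Hence (3) and (4) coincide when they use the same $\lambda$. Under this product distribution the positions are independent, and each is incorrect with probability $1-1/\big(1+(m-1)\lambda^{-1}\big)=p$. ∎
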